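\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\bC}{\mathbf{C}}

\begin{document}

\title{Oblivious Transfer over Symmetric Erasure Multiple-Access Channels: A Short Proof of the Capacity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aghaee, Akhbari and Deppe determined the oblivious transfer capacity region of a symmetric multiple-access channel that erases its two binary inputs together with probability greater than $1/2$, for honest-but-curious parties who do not collude. We give a short, self-contained proof, which also covers erasure probability $1/2$. Each sender hides her channel input in a table of random words, at the row named by her message. Privacy is then exact and decoding is ordinary random coding, so neither hashing nor smooth entropy is needed. The converse rests on one chain-rule expansion and allows discussion between channel uses. The same expansion gives their outer bound for arbitrary multiple-access channels, provided that all discussion follows the transmission. An example with non-binary inputs shows that this outer bound can fail without that proviso.
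\end{abstract}

\begin{IEEEkeywords}
Oblivious transfer, multiple-access channel, erasure channel, capacity region.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{O}{blivious} transfer (OT) lets a receiver, Bob, obtain one of two strings held by a sender, Alice. She must not learn which one he took, and he must not learn the other. The task goes back to Rabin \cite{Rabin} and to Even, Goldreich and Lempel \cite{EGL}, and it suffices for general secure computation \cite{Kilian}.

Cr\'epeau and Kilian \cite{CK} showed that a noisy channel makes OT possible without computational assumptions. Nascimento and Winter \cite{NW} asked how many bits can be transferred per channel use. Their work and that of Ahlswede and Csisz\'ar \cite{AC} answer the question for honest-but-curious parties when the channel erases at least half of its inputs: the OT capacity is the Shannon capacity.

Aghaee, Akhbari and Deppe \cite{AAD} considered two senders who share a multiple-access channel (MAC), with Bob selecting one string from each. Their capacity theorem \cite[Thm.~16]{AAD} concerns honest-but-curious, non-colluding parties and a symmetric binary-input MAC with erasure probability above $1/2$. It states that the OT capacity region is the usual MAC pentagon.

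We reprove this theorem as Theorem~\ref{thm:cap}. For achievability, each sender publishes two random codebooks \emph{after} using the channel. In each she plants a part of her input as the codeword of one string. Bob arranges that the selected codewords sit on positions he received and the others on positions that were erased. For the converse, we expand the information that Bob's view carries about the senders and subtract what the noiseless messages carry. Only the channel terms remain. Beyond basic properties of entropy, the proof uses the law of large numbers and the inequalities of Markov, Fano and Pinsker.

A few more lines give an outer bound for every MAC (Theorem~\ref{thm:outer}). When all discussion follows the transmission, it is the bound of \cite[Thm.~15]{AAD}. In general it has to be maximized over correlated inputs. We do not treat the separate results of \cite{AAD} on malicious parties.

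Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:rel} says where the ingredients come from. Section~\ref{sec:model} gives the model, Section~\ref{sec:main} the results, and Section~\ref{sec:ex} three examples. Section~\ref{sec:con} concludes. The capacity theorem is proved in Appendices~\ref{app:ach}--\ref{app:cap}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
Logarithms are binary, $h$ is the binary entropy function, and $\overline z=1-z$ for a bit $z$. The restriction of a word $X^n$ to a set $S$ of positions is $X^n|_S$.

The letter $J$ always denotes a nonempty subset of $\{1,2\}$. We write $X_J=(X_i)_{i\in J}$ for random variables, and $R_J=\sum_{i\in J}R_i$ and $k_J=\sum_{i\in J}k_i$ for rates and lengths. If the inputs of a MAC have joint law $P$, put
\[
I_J(P)=I(X_J;Y\mid X_{J^c}),\qquad H_J(P)=H(X_J\mid Y).
\]

\subsection{Continuity of Conditional Entropy}
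The following estimate is standard.

\begin{lemma}\label{lem:cont}
Let $K,K'$ take values in $\{0,1\}^k$. If the laws of $(K,D)$ and $(K',D')$ are at total variation distance $\delta$, then $H(K\mid D)\le H(K'\mid D')+\delta k+1$.
\end{lemma}

\begin{proof}
Couple the pairs so that they differ with probability $\delta$, and let $F$ indicate that they differ. Then
\[
H(K\mid D)-1\le H(K\mid D,F)\le \delta k+(1-\delta)H(K'\mid D',F=0)\le \delta k+H(K'\mid D').\qedhere
\]
\end{proof}

\section{Related Works and Known Results}\label{sec:rel}

\subsection{OT with One Sender}
In the classical protocol over an erasure channel, Bob names one set of received positions and one set of erased positions without saying which is which \cite{Crepeau,AC}. We keep this step. When the received symbols are noisy, the usual continuation is to correct the errors and then extract keys \cite{NW,AC}. That is the part we remove.

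From the converse of \cite{AC} we take the observation that Bob's privacy allows the selected and unselected strings to be interchanged. A converse that treats each channel use separately, as in our Theorem~\ref{thm:outer}, was given for one sender by Rao and Prabhakaran \cite{RP}. Recent work with one sender covers $K$-out-of-$N$ OT \cite{SC} and channels without erasures \cite{KW}.

\subsection{OT over a MAC}
Chou \cite{Chou} studied the noiseless binary adder channel, where the unambiguous inputs serve directly as one-time pads. We borrow his choice of the size of Bob's sets.

For noisy channels, the achievability proof of \cite{AAD} uses two families of universal hash functions, chain rules and an equipartition bound for smooth min-entropy, and the distributed leftover hash lemma. Its converse passes through a bound for key agreement over a MAC \cite[Cor.~14]{AAD}, which is derived for senders who transmit first and discuss afterwards. We know of no different proof of the two-sender theorem.

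\subsection{Ideas from Key Agreement}
Announcing a table in which one's own sample is hidden among independent samples is a known device in one-shot key distillation; see \cite{KKGW}, \cite[Sec.~15.1.4]{KLW} and \cite[Sec.~5]{Wilde}. It derives from position-based coding \cite{AJW}. Secrecy there needs a convex-splitting estimate, whereas erasures make it exact here. Our error analysis is the standard threshold form of the random-coding proof of the MAC coding theorem \cite{Ahlswede}.

Inequality \eqref{eq:chain} in our converse is a relative of the interactive-communication inequalities used for multiterminal keys by Csisz\'ar and Narayan \cite{CN} and by Tyagi and Watanabe \cite{TW}. The latter paper also shows that public feedback can raise key rates over a MAC, as feedback raises transmission rates \cite{GW}. Section~\ref{ex:fb} carries this effect over to OT.

\section{System Model}\label{sec:model}

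Alice-1 and Alice-2 control the inputs of a memoryless MAC $N(y\mid x_1,x_2)$ with finite alphabets. Only Bob sees the output. The following is the model of \cite[Def.~12]{AAD}.

\begin{definition}\label{def:ot}
Alice-$i$ holds uniform strings $M_{i0},M_{i1}\in\{0,1\}^{k_i}$ and private coins; we call these together $A_i$. Bob holds uniform bits $Z_1,Z_2$ and private coins; we call these together $B$. All strings, bits and coins are independent.

A protocol uses the MAC $n$ times. Before, between and after these uses, the parties send finitely many finite-valued messages, in a fixed order, over a noiseless public channel. Every input and message is a function of what its author has seen. Let $\bC$ be the transcript and $\bC_i$ the part that Alice-$i$ sends or hears, so that $\bC_i=\bC$ on a public channel. The final views are
\[
U_i=(A_i,X_i^n,\bC_i),\qquad V=(B,Y^n,\bC).
\]
A pair $(R_1,R_2)$ is \emph{achievable} if there are protocols with $k_i/n\to R_i$, and estimates $\hat M_1,\hat M_2$ computed from $V$, such that
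\begin{align}
\Pr[(\hat M_1,\hat M_2)\ne(M_{1Z_1},M_{2Z_2})]&\to0,\label{eq:cor}\\
I(M_{1\Zb_1},M_{2\Zb_2};V)&\to0,\label{eq:snd}\\
I(Z_i;U_i)&\to0\qquad(i=1,2).\label{eq:rcv}
\end{align}
The closure of the set of achievable pairs is the capacity region $\mathcal C_{\mathrm{OT}}$.
\end{definition}

The law of Bob's choices is left implicit in \cite{AAD}. We take it to be uniform, as is customary \cite{AC,Chou}; Remark~\ref{rem:choice} covers other laws.

\begin{definition}\label{def:sbc}
The channel $N$ is an \emph{erasure MAC} with parameter $p>0$ if there is a set $\mathcal E$ of outputs, called erasures, such that $N(y\mid x)$ does not depend on $x=(x_1,x_2)$ for $y\in\mathcal E$, and $N(\mathcal E\mid x)=1-p$. Its unerased part is $W(y\mid x)=N(y\mid x)/p$ for $y\notin\mathcal E$.

It is a \emph{symmetric basic correlation}, $\mathrm{SBC}_{p,W}$, if in addition both inputs are binary and:
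\begin{itemize}
\item (Symmetry) for each $g\in\{0,1\}^2$ there is a permutation $\pi_g$ of the outputs with $N(\pi_g(y)\mid x\oplus g)=N(y\mid x)$ for all $x,y$;
\item (Non-redundancy) the four laws $N(\cdot\mid x)$ are distinct.
\end{itemize}
\end{definition}

In \cite[Def.~9]{AAD} the unerased outputs fall into four classes $\mathcal U_a$, $a\in\{0,1\}^2$. Symmetry is expressed by equating the numbers $N(y_a\mid x)$, $y_a\in\mathcal U_a$, for different pairs $(a,x)$, without specifying which pairs are matched. Matching all of them would contradict non-redundancy. We read the condition as $N(y_{a\oplus g}\mid x\oplus g)=N(y_a\mid x)$, the two-bit form of the symmetry in \cite{NW}. This includes the stricter reading in which all permutations of the four input pairs are symmetries.

As in the proof in \cite{AAD}, rates are counted per use of the SBC. The qualifier ``slightly unfair'' used there concerns parties who deviate from the protocol, and plays no role for honest ones.

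\section{Main Results and Proofs}\label{sec:main}

\subsection{OT by Planted Codewords}
Fix an erasure MAC and a product input law $P=P_1\times P_2$. Let $W_J(y\mid x_{J^c})$ be the average of $W(y\mid x_1,x_2)$ over $x_J$ under $P$. For words of a common length $m$, define
\[
\Lambda_J(x_1^m,x_2^m,y^m)=\prod_{t=1}^m\frac{W(y_t\mid x_{1,t},x_{2,t})}{W_J(y_t\mid x_{J^c,t})},\qquad\text{with }0/0=0.
\]

\begin{protocol}\label{prot}\leavevmode
\begin{enumerate}
\item Alice-$i$ transmits a word $X_i^n$ drawn i.i.d.\ from $P_i$.
\item Let $m$ be the smaller of the numbers of erased and unerased positions. Bob draws, uniformly and independently, a set $G$ of $m$ unerased positions and a set $E$ of $m$ erased positions. He announces $\mathbf S=(S_{10},S_{11},S_{20},S_{21})$, where $S_{iZ_i}=G$ and $S_{i\Zb_i}=E$.
\item For $j=0,1$, Alice-$i$ announces a table $T_{ij}$ with rows indexed by $\{0,1\}^{k_i}$. Row $M_{ij}$ is $X_i^n|_{S_{ij}}$. Every other row is a fresh word of length $m$ drawn i.i.d.\ from $P_i$.
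\item A pair $(a_1,a_2)$ \emph{passes} if $\Lambda_J\bigl(T_{1Z_1}(a_1),T_{2Z_2}(a_2),Y^n|_G\bigr)\ge n2^{k_J}$ for every $J$. Bob outputs a passing pair, or an arbitrary pair if none passes.
\end{enumerate}
\end{protocol}

\begin{lemma}\label{lem:ach}
On an erasure MAC with $0<p\le1/2$, Protocol~\ref{prot} makes the mutual informations in \eqref{eq:snd} and \eqref{eq:rcv} equal to zero for every $n$. It satisfies \eqref{eq:cor} if $k_i/n\to R_i$ and $R_J<I_J(P)$ for every $J$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:ach}.\end{proof}

\subsection{Accounting for the Discussion}
The next lemma also allows \emph{private} noiseless messages, which pass between Bob and one sender and are not heard by the other. This is why we distinguish $\bC_i$ from $\bC$. Let $V_t$ be Bob's view just before the $t$th channel use, and let $Q_t$ be the joint law of $(X_{1,t},X_{2,t})$.

\begin{lemma}\label{lem:conv}
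On any MAC, protocols with $k_1,k_2=O(n)$ that satisfy \eqref{eq:cor} and \eqref{eq:rcv} obey, for every $J$,
\begin{equation}\label{eq:conv}
\sum_{i\in J}H(M_{i\Zb_i}\mid V)\le\sum_{t=1}^n I(X_{J,t};Y_t\mid X_{J^c,t},V_t)+o(n).
\end{equation}
The $t$th term on the right is at most $I_J(Q_t)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

If \eqref{eq:snd} holds as well, the left side of \eqref{eq:conv} is $k_J-o(1)$. Hence
\begin{equation}\label{eq:cut}
k_J\le\sum_{t=1}^n I_J(Q_t)+o(n).
\end{equation}

\subsection{The Outer Bound and the Capacity Region}

\begin{theorem}[honest-but-curious parties]\label{thm:outer}
On any MAC, every achievable pair satisfies
\[
R_J\le\max_P\min\{I_J(P),H_J(P)\}\qquad\text{for every }J,
\]
where $P$ ranges over joint input laws. For protocols that use the noiseless channel only after the last channel use, $P$ may be restricted to product laws.
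\end{theorem}
\begin{proof}See Appendix~\ref{app:outer}.\end{proof}

\begin{theorem}[honest-but-curious parties; {\cite[Thm.~16]{AAD}}]\label{thm:cap}
For an $\mathrm{SBC}_{p,W}$ with $0<p\le1/2$,
\begin{equation}\label{eq:region}
\mathcal C_{\mathrm{OT}}=\left\{(R_1,R_2)\in\mathbb R_{\ge0}^2:\
\begin{aligned}
R_1&\le\max_{P_{X_1}P_{X_2}}I(X_1;Y\mid X_2)\\
R_2&\le\max_{P_{X_1}P_{X_2}}I(X_2;Y\mid X_1)\\
R_1+R_2&\le\max_{P_{X_1}P_{X_2}}I(X_1,X_2;Y)
\end{aligned}\right\}.
\end{equation}
All three maxima are attained by uniform inputs.
\end{theorem}
\begin{proof}See Appendix~\ref{app:cap}. The proof does not use Theorem~\ref{thm:outer}.\end{proof}

The hypothesis on $p$ corresponds to the standing assumption $p<1/2$ of \cite[Sec.~V-B]{AAD}. The same region results if the parties are handed $n$ i.i.d.\ samples of $(X_1,X_2,Y)$ with uniform inputs. Protocols for that setting are a special case of Definition~\ref{def:ot}, and Protocol~\ref{prot} with uniform inputs is one of them.

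The proofs do not depend on the next two remarks.

\begin{remark}[Short tables]
The tables are exponentially long, which the model permits. For uniform binary inputs, $O(n^2)$ bits suffice by the code-offset construction \cite{JW}. Take independent uniform binary $m\times k_i$ matrices $\Gamma_{ij}$, put $T_{ij}(a)=X_i^n|_{S_{ij}}\oplus\Gamma_{ij}(a\oplus M_{ij})$, and announce only $\Gamma_{ij}$ and $T_{ij}(0)$. Each wrong row is still uniform and independent of the channel variables and of the other sender's tables, which is all that the error analysis uses. In an unselected table, $X_i^n|_E$ acts as a one-time pad.
\end{remark}

\begin{remark}[Other laws of the choices]\label{rem:choice}
The announcement $\mathbf S$ reveals $Z_1\oplus Z_2$, which \eqref{eq:rcv} permits for uniform choices. On an SBC the parity can be hidden at no cost in rate. Alice-$i$ first sends a fresh uniform bit $F_i$ by a repetition code of length $\lceil\sqrt n\rceil$, while the other input is fixed. She interchanges her strings if $F_i=1$. Bob decodes $F_i$ with vanishing error and uses the choice $Z_i\oplus F_i$. The other sender sees only tables with i.i.d.\ rows, so $F_i$ masks the parity from her. Thus $I(Z_1,Z_2;U_i)\to0$ for $i=1,2$.

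With this change, Theorem~\ref{thm:cap} holds for any fixed law of $(Z_1,Z_2)$ under which neither bit is constant. For the converse, \eqref{eq:rcv} makes the laws of $U_i$ given $Z_i=0$ and given $Z_i=1$ close. Lemma~\ref{lem:cont} and \eqref{eq:snd} then give
\[
H(M_{ij}\mid\bC_i,Z_i=j)\ge H(M_{ij}\mid\bC_i,Z_i\ne j)-o(n)=k_i-o(n).
\]
So \eqref{eq:cut} follows from \eqref{eq:chain} and \eqref{eq:fano}, neither of which uses the law of the choices.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Additive Noise}
Let the unerased output be $(X_1\oplus\xi_1,X_2\oplus\xi_2)$, where the noise pair $(\xi_1,\xi_2)$ is independent of the inputs and has a unique most likely value. This is an SBC. For $p\le1/2$ its capacity region is
\[
R_1\le p\bigl(1-H(\xi_1\mid\xi_2)\bigr),\qquad R_2\le p\bigl(1-H(\xi_2\mid\xi_1)\bigr),\qquad R_1+R_2\le p\bigl(2-H(\xi_1,\xi_2)\bigr).
\]
If there is no noise and $p>1/2$, Theorem~\ref{thm:outer} gives $R_1\le1-p<p$. So the hypothesis on $p$ in Theorem~\ref{thm:cap} cannot be dropped.

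\subsection{An Erasure MAC without Symmetry}
Let the unerased output be $(X_1,X_2)$, except that the second bit is flipped with probability $1/4$ when $X_1=0$. The first two maxima in \eqref{eq:region} equal $p$, and the third exceeds $p$. The right side of \eqref{eq:region} therefore contains a pair with $R_1>0$ and $R_2=p$.

For any joint law $P$ with $\Pr[X_1=0]=q$, however, $I_{\{1\}}(P)\le p\,h(q)$ and $I_{\{2\}}(P)\le p(1-q\,h(1/4))$. By \eqref{eq:cut} and concavity, each pair in $\mathcal C_{\mathrm{OT}}$ satisfies these two bounds for a common $q$. Thus $R_2=p$ forces $R_1=0$, and symmetry cannot be dropped either.

\subsection{Discussion between Channel Uses}\label{ex:fb}
We show that the maximum in Theorem~\ref{thm:outer} cannot in general be restricted to product laws, as it is in \cite[Thm.~15]{AAD}. The example has non-binary inputs; we do not decide the question for binary ones.

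The input of Alice-$i$ consists of a bit $b_i$ and four $\ell$-bit words $u_{i0},u_{i1},v_{i0},v_{i1}$. With $b=b_1\oplus b_2$, the output is
\[
Y=(b_1,\ b_2,\ v_{1b}\oplus v_{2b},\ w),\qquad
w=\begin{cases}u_{1b}&\text{if }u_{1b}=u_{2b},\\ \bot&\text{otherwise.}\end{cases}
\]
Suppose the two inputs are independent. Given $(b_1,b_2)$, the words $u_{1b}$ and $u_{2b}$ are then independent, so by Cauchy--Schwarz the conditional law $q$ of $w$ satisfies $\sum_w\sqrt{q(w)}\le2$. By Jensen's inequality its entropy is at most $2\log\sum_w\sqrt{q(w)}\le2$. Hence $I(X_1,X_2;Y)\le\ell+4$ for every product law.

Now let each string consist of $n-2$ blocks of $\ell$ bits. In the following protocol, words that are not specified are zero.
\begin{enumerate}
\item Alice-$i$ draws a uniform bit $b_i$ and uses it throughout. After the first use, Bob announces $d_i=Z_i\oplus b$ for $i=1,2$.
\item In each of the uses $2,\dots,n-1$, Alice-$i$ sets $v_{ij}$ to the next block of $M_{i,j\oplus d_i}$. Bob then announces $(f_0,f_1)$, where $f_b=v_{1b}\oplus v_{2b}$ and $f_{\overline b}$ is a fresh uniform word.
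\item In the following use, Alice-1 sets $u_{1j}$ to her previous $v_{1j}$, and Alice-2 sets $u_{2j}$ to her previous $v_{2j}\oplus f_j$.
\end{enumerate}
For $j=b$ the two words in step 3 agree. Bob thus learns $v_{1b}$ and hence $v_{2b}$, which are blocks of $M_{1Z_1}$ and $M_{2Z_2}$. The unselected strings never enter his view.

Given $(A_i,b_1,b_2,Z_1,Z_2)$, all the words $f_j$ are independent and uniform, because the other sender's selected string is uniform. Given $(A_i,Z_i)$, the pair $(d_1,d_2)$ is uniform. So $I(Z_i;U_i)=0$. The pair $(\ell,\ell)$ is therefore achievable, and its sum exceeds $\ell+4$ when $\ell\ge5$.

\section{Conclusion}\label{sec:con}
For honest-but-curious parties and an SBC with $p\le1/2$, the OT capacity theorem follows from random coding and the chain rule. Symmetry is used once, to show that uniform inputs are optimal even among correlated ones. Without it, discussion between channel uses may let the senders profit from correlated inputs, and our arguments do not determine the capacity region of a general erasure MAC.

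\appendices

\section{Proof of Lemma~\ref{lem:ach}}\label{app:ach}

Since $N(\mathcal E\mid x)$ does not depend on $x$, the erasure pattern is i.i.d.\ and independent of $(A_1,A_2,B)$. Given the pattern, $B$ and the four strings, the triples $(X_{1,t},X_{2,t},Y_t)$ are independent over $t$. On $G$ they have law $P(x)W(y\mid x)$. On $E$ the inputs have law $P$ and are independent of the output.

\emph{Privacy of Bob.} The sets $G$ and $E$ are disjoint and of equal size, and their joint law is invariant under permutations of the positions. So $(G,E)$ and $(E,G)$ have the same law. The map
\[
(G,E,Z_1,Z_2)\mapsto(E,G,\Zb_1,\Zb_2)
\]
therefore preserves the law of this tuple, and it leaves $\mathbf S$ unchanged. Hence $Z_i$ is independent of $\mathbf S$. The tuple is independent of $(A_1,A_2)$, and $U_i$ is a function of $(A_1,A_2,\mathbf S)$. Thus $I(Z_i;U_i)=0$.

\emph{Privacy of the senders.} Condition on $B$, $Y^n$ and the four strings. The words $X_1^n|_E$ and $X_2^n|_E$ are i.i.d.\ from $P_1$ and $P_2$, independent of each other and of the inputs on $G$. So each unselected table $T_{i\Zb_i}$ has i.i.d.\ rows, wherever its planted row lies, and is independent of the other three tables. The conditional law of the four tables thus does not depend on the unselected strings. Those strings are also independent of $(B,Y^n,M_{1Z_1},M_{2Z_2})$. Hence they are independent of $V$.

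\emph{Correctness.} Erased outputs contribute nothing to $I_J(P)$. So, given $m$, the value of $\log\Lambda_J$ at the true pair is a sum of $m$ bounded i.i.d.\ variables of mean $I_J(P)/p$. Since $p\le1/2$, we have $m/n\to p$ in probability. By the law of large numbers, $\frac1n\log\Lambda_J\to I_J(P)>R_J$ in probability. The true pair therefore passes with probability tending to one.

Now take a pair $(a_1,a_2)$ that differs from the true pair exactly in the coordinates in $J$. Its rows in those coordinates are fresh words, independent of $Y^n|_G$ and of its remaining row, if there is one. The definition of $W_J$ gives $\mathbb E\Lambda_J\le1$. By Markov's inequality the pair passes with probability at most $2^{-k_J}/n$. There are at most $2^{k_J}$ such pairs for each of the three sets $J$, so some wrong pair passes with probability at most $3/n$. \qed

\section{Proof of Lemma~\ref{lem:conv}}\label{app:conv}

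\emph{Step 1.} We show that every protocol satisfies
\begin{equation}\label{eq:chain}
\sum_{i\in J}I(A_i;V\mid\bC_i)\le\sum_{t=1}^n I(X_{J,t};Y_t\mid X_{J^c,t},V_t).
\end{equation}
List the channel outputs and noiseless messages in order of time as $O_1,\dots,O_L$, so that $V=(B,O^L)$. Since $A_1,A_2,B$ are independent,
\[
\sum_{i\in J}I(A_i;V)\le I(A_J;V\mid A_{J^c})=\sum_{l=1}^L I(A_J;O_l\mid A_{J^c},B,O^{l-1}).
\]
The terms on the right are of three kinds.
\begin{itemize}
\item If $O_l$ is a message from Bob or from a sender outside $J$, it is a function of the conditioning, and the term is zero.
\item If $O_l$ is a message from Alice-$i$ with $i\in J$, let $D$ be the part of $\bC_i$ that precedes it. Then $O_l$ is a function of $(A_i,D)$, so the term is at most $H(O_l\mid D)=I(A_i;O_l\mid D)$. By the chain rule, these bounds sum over her messages to at most $I(A_i;\bC_i)$.
\item If $O_l=Y_t$, the conditioning is $(A_{J^c},V_t)$, which determines $X_{J^c,t}$. As the channel is memoryless, the term is at most
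\[
H(Y_t\mid X_{J^c,t},V_t)-H(Y_t\mid X_{1,t},X_{2,t})=I(X_{J,t};Y_t\mid X_{J^c,t},V_t).
\]
Removing $V_t$ from the first entropy shows that this is at most $I_J(Q_t)$.
\end{itemize}
Since $\bC_i$ is part of $V$, we have $I(A_i;V)-I(A_i;\bC_i)=I(A_i;V\mid\bC_i)$. This proves \eqref{eq:chain}.

\emph{Step 2.} The bit $Z_i$ is part of $V$, and $M_{iZ_i}$ is a function of $(A_i,Z_i)$. By \eqref{eq:cor} and Fano's inequality,
\begin{equation}\label{eq:fano}
I(A_i;V\mid\bC_i)\ge I(M_{iZ_i};V\mid\bC_i,Z_i)=H(M_{iZ_i}\mid\bC_i,Z_i)-o(n).
\end{equation}
By \eqref{eq:rcv} and Pinsker's inequality, both $(U_i,Z_i)$ and $(U_i,\Zb_i)$ are within total variation $o(1)$ of $U_i$ paired with an independent uniform bit. Hence $(M_{iZ_i},\bC_i,Z_i)$ and $(M_{i\Zb_i},\bC_i,\Zb_i)$ are within $o(1)$ of each other. Lemma~\ref{lem:cont} gives
\[
H(M_{iZ_i}\mid\bC_i,Z_i)\ge H(M_{i\Zb_i}\mid\bC_i,\Zb_i)-o(n)\ge H(M_{i\Zb_i}\mid V)-o(n).
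\]
Together with \eqref{eq:chain} and \eqref{eq:fano}, this proves \eqref{eq:conv}. \qed

\section{Proof of Theorem~\ref{thm:cap}}\label{app:cap}

The function $I_J(P)=H(Y\mid X_{J^c})-H(Y\mid X_1,X_2)$ is concave in the joint law $P$, since its first term is concave and its second is linear. By symmetry it is unchanged when $P$ is translated by any $g\in\{0,1\}^2$. The four translates of $P$ average to the uniform law $P^*$, so $I_J(P)\le I_J(P^*)$ for every joint law $P$. As $P^*$ is a product law, the three maxima in \eqref{eq:region} are the numbers $I_J(P^*)$.

By \eqref{eq:cut}, every achievable pair has $R_J\le I_J(P^*)$ for all $J$. By Lemma~\ref{lem:ach}, every pair with $R_J<I_J(P^*)$ for all $J$ is achievable. Non-redundancy makes each $I_J(P^*)$ positive, so these pairs are dense in the region \eqref{eq:region}. \qed

\section{Proof of Theorem~\ref{thm:outer}}\label{app:outer}

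Fix $J$ and let $\mathcal T=\{t:H_J(Q_t)<I_J(Q_t)\}$. Modify the protocol as follows. Just before each use $t\in\mathcal T$, every sender in $J$ tells Bob her next input in a private message, which he records and otherwise ignores. No sender learns anything new, so \eqref{eq:cor} and \eqref{eq:rcv} still hold. Bob's view becomes $V'=(V,(X_{J,t})_{t\in\mathcal T})$.

Apply Lemma~\ref{lem:conv} to the modified protocol. On the right of \eqref{eq:conv}, the terms with $t\in\mathcal T$ vanish. With $\overline M=(M_{i\Zb_i})_{i\in J}$, the left side is at least
\[
H(\overline M\mid V')\ge H(\overline M\mid V)-\sum_{t\in\mathcal T}H(X_{J,t}\mid Y_t)=k_J-o(1)-\sum_{t\in\mathcal T}H_J(Q_t),
\]
by \eqref{eq:snd} for the original protocol. Therefore
\[
k_J\le\sum_{t=1}^n\min\{I_J(Q_t),H_J(Q_t)\}+o(n),
\]
which gives the first claim. If the original protocol uses the noiseless channel only after the last channel use, then $X_{i,t}$ is a function of $A_i$. Each $Q_t$ is then a product law, which gives the second claim. \qed

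\begin{thebibliography}{99}

\bibitem{Rabin} M. O. Rabin, ``How to exchange secrets with oblivious transfer,'' Aiken Computation Laboratory, Harvard University, Tech. Rep. TR-81, 1981.

\bibitem{EGL} S. Even, O. Goldreich, and A. Lempel, ``A randomized protocol for signing contracts,'' \emph{Commun. ACM}, vol.~28, no.~6, pp.~637--647, 1985.

\bibitem{Kilian} J. Kilian, ``Founding cryptography on oblivious transfer,'' in \emph{Proc. STOC}, 1988, pp.~20--31.

\bibitem{CK} C. Cr\'epeau and J. Kilian, ``Achieving oblivious transfer using weakened security assumptions,'' in \emph{Proc. FOCS}, 1988, pp.~42--52.

\bibitem{NW} A. C. A. Nascimento and A. Winter, ``On the oblivious-transfer capacity of noisy resources,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~6, pp.~2572--2581, 2008.

\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``On oblivious transfer capacity,'' in \emph{Information Theory, Combinatorics, and Search Theory}, LNCS 7777. Springer, 2013, pp.~145--166.

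\bibitem{AAD} H. Aghaee, B. Akhbari, and C. Deppe, ``Network oblivious transfer via noisy channels: Limits and capacities,'' arXiv:2501.17021.

\bibitem{Crepeau} C. Cr\'epeau, ``Equivalence between two flavours of oblivious transfers,'' in \emph{Proc. CRYPTO '87}, LNCS 293. Springer, 1988, pp.~350--354.

\bibitem{RP} K. S. Rao and V. M. Prabhakaran, ``A new upperbound for the oblivious transfer capacity of discrete memoryless channels,'' in \emph{Proc. IEEE ITW}, 2014, pp.~35--39.

\bibitem{SC} A. Shekofteh and R. A. Chou, ``$K$-out-of-$N$ oblivious transfer over erasure channels: Capacity and reductions,'' arXiv:2611.21359.

\bibitem{KW} S. Koyama and S. Watanabe, ``A new lower bound on oblivious transfer capacity via reverse reconciliation,'' arXiv:2612.46743.

\bibitem{Chou} R. A. Chou, ``Dual-source SPIR over a noiseless MAC without data replication or shared randomness,'' arXiv:2503.14682.

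\bibitem{KKGW} S. Khatri, E. Kaur, S. Guha, and M. M. Wilde, ``Second-order coding rates for key distillation in quantum key distribution,'' arXiv:1910.03883.

\bibitem{KLW} S. Khatri, L. Lami, and M. M. Wilde, \emph{Principles of Quantum Communication Theory: A Modern Approach}, arXiv:2011.04672.

\bibitem{Wilde} M. M. Wilde, ``Convex splitting by binary quantum hypothesis testing,'' arXiv:2611.25496.

\bibitem{AJW} A. Anshu, R. Jain, and N. A. Warsi, ``Building blocks for communication over noisy quantum networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~2, pp.~1287--1306, 2019.

\bibitem{Ahlswede} R. Ahlswede, ``Multi-way communication channels,'' in \emph{Proc. 2nd Int. Symp. Inf. Theory (1971)}, 1973, pp.~23--52.

\bibitem{CN} I. Csisz\'ar and P. Narayan, ``Secrecy generation for multiaccess channel models,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~1, pp.~17--31, 2013.

\bibitem{TW} H. Tyagi and S. Watanabe, ``Secret key capacity for multipleaccess channel with public feedback,'' arXiv:1902.08970.

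\bibitem{GW} N. T. Gaarder and J. K. Wolf, ``The capacity region of a multiple-access discrete memoryless channel can increase with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~1, pp.~100--102, 1975.

\bibitem{JW} A. Juels and M. Wattenberg, ``A fuzzy commitment scheme,'' in \emph{Proc. ACM CCS}, 1999, pp.~28--36.

\end{thebibliography}

\end{document}
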